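# Sequential choice from several arbitrary sequences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** **We study sequential sampling from $N$ sequences in $[0,1]$, each of which advances only when it is sampled and about which nothing else is assumed. If the outcome at time $t$ has weight $1/t$, a deterministic index policy earns as much as the best sequence, at every horizon, up to the constant $1+1/2+\cdots+1/(N-1)$. No deterministic policy has a smaller constant. We prove a lower bound of the Lai–Robbins type whose exponent the same policy attains, and we find the deterministic minimax regret for all nonincreasing weights to within absolute constant factors.**

**Introduction.** Let $Y_{ij}\in[0,1]$ be the $j$th outcome of population $i$, where $1\le i\le N$, $N\ge2$, and $j\ge1$. The array $Y$ is fixed but arbitrary, and its rows need not have limiting averages. A population may be a machine that wears with use, a Markov chain with unknown mixing time, or a learning algorithm that changes as it is run.

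A policy $\pi$ selects a population $\pi_t$ at time $t$ on the basis of the earlier outcomes and, if it is randomized, of a random seed independent of $Y$. Write $n_i(t)$ for the number of samples taken from $i$ by time $t$, and $X_t=Y_{\pi_t,n_{\pi_t}(t)}$ for the outcome received at time $t$.

Katehakis and Robbins (1) end their paper on normal populations with a remark on dependent sequences. Under tail conditions on the sample means, their index policy takes $O(\log t)$ samples, in expectation, from each inferior population. They point out two gaps. The lower bound of Lai and Robbins (2) has no counterpart in that generality, and the number of inferior samples no longer measures the loss in the sum of outcomes. Here we work with the sum of outcomes itself, and we drop the tail conditions together with every other stochastic assumption.

The regret for not having used population $i$ throughout is $R_i(t)=\sum_{s\le t}(Y_{is}-X_s)$. At a prescribed horizon $t$ its worst case is of order $t$, since a population that has given only zeros may start to give ones just after it is abandoned. It can nevertheless be made small on average over horizons, when all orders of magnitude count equally. Put $H_T=\sum_{t\le T}1/t$ and

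$$r_i(T)=\sum_{t=1}^T\frac{Y_{it}-X_t}{t}=\sum_{t=1}^{T-1}\frac1{t+1}\,\frac{R_i(t)}t+\frac{R_i(T)}T. \qquad [1]$$

The coefficients of the ratios $R_i(t)/t$ add up to $H_T$. Thus $r_i(T)/H_T$ is the logarithmic average of the ordinary regret per observation.

Let $\pi^0$ be the policy that at time $t+1$ samples a population with the smallest index $u_i(n_i(t))$, where

$$u_i(n)=\sum_{j=1}^n\frac{1-Y_{ij}}{j},\qquad u_i(0)=0, \qquad [2]$$

and ties are broken by label. *Theorem 1* shows that $r_i(T)\le H_{N-1}$ for every array, every $i$, and every $T$, and that this is minimax. *Theorem 2* determines how often a policy that succeeds on all arrays must sample an inferior population. *Theorem 3* treats general weights and explains why the weights $1/t$ arise.

Without the divisors $j$, Eq. **2** gives, apart from ties, the least failures rule of Kelly (3), a relative of the stay-on-a-winner rule of Robbins (4). A similar balancing is used in model selection by Abbasi-Yadkori, Pacchiano, and Phan (5). When each row consists of zeros followed by ones, our problem is that of sharing time among search procedures, as in Levin (6). Earlier regret bounds for sequences that advance only when sampled assume, for example, Markov structure (7, 8) or monotonicity (9–11), or they measure regret along the policy's own path (12). Linear regret at a fixed horizon is unavoidable even for increasing concave sequences (10); see also Arora, Dekel, and Tewari (13). Auer *et al.* (14) allow arbitrary outcomes, but index them by calendar time. Gore and Kalyanakrishnan (15) study the limitations, for independent outcomes, of indices that depend only on a population's own history, as ours does. We know of no earlier bounded regret theorem for arbitrary arrays.

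**The Optimality Theorem.** For weights $w_1,w_2,\ldots$ write $r_i(T,w)=\sum_{t\le T}w_t(Y_{it}-X_t)$. Given $v_1\ge v_2\ge\cdots>0$, define $\pi^v$ in the same way as $\pi^0$ but with $u_i(n)=\sum_{j\le n}v_j(1-Y_{ij})$, and put

$$Z_t=\sum_{i:\,n_i(t)\ge1}1/v_{n_i(t)}.$$

We need one lemma for upper bounds and one for lower bounds.

LEMMA 1. *Suppose that $e_1\ge e_2\ge\cdots\ge0$ and that $e_t\ge v_t-1/Z_t$ along the run of $\pi^v$ on $Y$. Then for all $i$ and $T$,*

$$r_i(T,v)\le\sum_{t=1}^{N-1}v_t+\sum_{t=1}^Te_t.$$

*Proof:* Let $\Lambda_t=\min_iu_i(n_i(t))$, which is nondecreasing with $\Lambda_0=0$, and let

$$D_t=\sum_{i:\,n_i(t)\ge1}\frac{u_i(n_i(t))-\Lambda_t}{v_{n_i(t)}},\qquad D_0=0.$$

If $i$ was last sampled at time $s\le t$, then $u_i(n_i(t)-1)=\Lambda_{s-1}\le\Lambda_t$. Hence each term of $D_t$ lies in $[0,1]$. At most $t$ populations have been sampled, and a population of smallest index contributes nothing, so

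$$0\le D_t\le\min(t,N-1). \qquad [3]$$

Next we claim that

$$1-X_t=D_t-D_{t-1}+Z_t(\Lambda_t-\Lambda_{t-1}). \qquad [4]$$

Indeed, $D_t+Z_t(\Lambda_t-\Lambda_{t-1})$ is the sum defining $D_t$ with $\Lambda_{t-1}$ in place of $\Lambda_t$. Each population other than $\pi_t$ contributes the same amount to this sum as to $D_{t-1}$. Population $\pi_t$ had index $\Lambda_{t-1}$ before it was sampled, so it contributes $1-X_t$ to this sum and nothing to $D_{t-1}$.

Summation by parts gives the following comparison principle: if the partial sums of $x_t$ are at most those of $y_t$, then $\sum_{t\le T}c_tx_t\le\sum_{t\le T}c_ty_t$ for all nonincreasing $c_t\ge0$. By inequality **3**, therefore,

$$\sum_{t\le T}v_t(D_t-D_{t-1})\le\sum_{t<N}v_t.$$

The numbers $z_t=Z_t(\Lambda_t-\Lambda_{t-1})$ are nonnegative, and Eq. **4** gives $\sum_{s\le t}z_s\le t-D_t\le t$. Using the principle again,

$$\sum_{t\le T}v_tz_t=\Lambda_T+\sum_{t\le T}(v_t-1/Z_t)z_t\le\Lambda_T+\sum_{t\le T}e_t.$$

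By Eq. **4**, the left sides of the last two displays add up to $\sum_{t\le T}v_t(1-X_t)=r_i(T,v)+u_i(T)$. Since $\Lambda_T\le u_i(n_i(T))\le u_i(T)$, the result follows. □

Now run any policy on the array of zeros, and let $\tau_i(n)\in[n,\infty]$ be the time of its $n$th sample from $i$. Let $Y^{i,n}$ be the array with $Y_{ij}=1$ for $j\ge n$ and all other entries zero.

LEMMA 2. *For nonnegative weights and each value of the seed, the regret on $Y^{i,n}$ satisfies*

$$r_i(T,w)\ge\sum_{t\le T}w_t\mathbf 1\{n\le t<\tau_i(n)\}.$$

*Proof:* The runs on the two arrays agree before time $\tau_i(n)$. Hence $Y_{it}-X_t$ equals $0$ for $t<n$, equals $1$ for $n\le t<\tau_i(n)$, and is nonnegative afterwards. □

THEOREM 1.

(i) *Under $\pi^0$, $r_i(T)\le H_{N-1}$ for every array, every $i$, and every $T$.*

(ii) *For every deterministic policy there are an array and an $i$ with $r_i(T)\ge H_{N-1}$ for all $T\ge N-1$.*

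(iii) *If a randomized policy satisfies $\mathbf E\,r_i(T)\le c_i$ for every array, every $i$, and every $T$, then $\sum_ie^{-c_i}\le1$. In particular, $\max_ic_i\ge\log N>H_{N-1}-\log2$.*

*Proof:* If $v_t=1/t$, then $Z_t=\sum_in_i(t)=t$. Part *i* is thus *Lemma 1* with $e_t=0$.

For *ii*, some $i$ has $\tau_i(1)\ge N$, and we apply *Lemma 2* with $n=1$.

For *iii*, *Lemma 2* and monotone convergence give $c_i\ge\mathbf E\log(\tau_i(n)/n)$. By Jensen's inequality, $e^{-c_i}/n\le\mathbf E[1/\tau_i(n)]$. The finite $\tau_i(n)$ are distinct positive integers, so summing over $i\le N$ and $n\le M$ yields

$$H_M\sum_ie^{-c_i}\le H_{NM}.$$

Divide by $H_M$ and let $M\to\infty$. The last assertion uses $H_{n-1}\le\int_{1/2}^{n-1/2}dx/x<\log 2n$. □

Part *i* holds on every sample path when the array is random. If $\mathbf EY_{ij}=\mu_i$ for all $j$ and $\mu^*=\max_i\mu_i$, it gives

$$\sum_{t=1}^T\frac{\mu^*-\mathbf EX_t}{t}\le H_{N-1}\quad\text{for all }T,$$

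whatever the dependence within or between the sequences. Under the weaker assumption of ref. 1 that the expected sample means converge to $\mu_i$, summation by parts gives $\liminf_T H_T^{-1}\sum_{t\le T}\mathbf EX_t/t\ge\mu^*$.

Nothing similar holds for the surrogate regret $\sum_i(\mu^*-\mu_i)\mathbf En_i(t)$. Take $N=2$, $Y_{2j}=1/2$, and $Y_{1j}=\xi$ for all $j$, where $\xi$ is Bernoulli with mean $1/3$ or $2/3$. The likelihood ratio of these two laws lies in $[1/2,2]$. Hence their surrogate regrets add up to at least $t/12$, for every policy and every $t$.

**An Analog of the Lai–Robbins Bound.** Let $\mathcal U$ be the class of policies, randomized or not, for which $\limsup_T\mathbf E\,r_i(T)/\log T\le0$ for each fixed array and each $i$. No uniformity over arrays is required. By *Theorem 1*, $\pi^0\in\mathcal U$. For $\mu_i<\mu^*$ put

$$\theta_i=\frac{1-\mu^*}{1-\mu_i}<1.$$

THEOREM 2.

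(i) *If the sample means of each row $i$ converge to $\mu_i$, then $t^{-1}\sum_{s\le t}X_s\to\mu^*$ under $\pi^0$.*

(ii) *If the $Y_{ij}$ are independent with means $\mu_i$, then $\mathbf E^{\pi^0}n_i(t)=O(t^{\theta_i})$ whenever $\mu_i<\mu^*$.*

(iii) *If the $Y_{ij}$ are independent Bernoulli variables with means $\mu_i\in(0,1)$, then for every $\pi\in\mathcal U$ and every $i$ with $\mu_i<\mu^*$,*

$$\limsup_{t\to\infty}\frac{\log\mathbf E^\pi n_i(t)}{\log t}\ge\theta_i.$$

*Proof:* Let $\mu_a=\mu^*$. Comparing indices at the last time that $\pi^0$ sampled $i$, we get

$$u_i(n_i(t)-1)\le u_a(t)\quad\text{if }n_i(t)\ge1. \qquad [5]$$

Under the hypothesis of *i*, $u_k(n)=(1-\mu_k+o(1))\log n$ for every population $k$. Inequality **5** then gives $n_i(t)\le t^{\theta_i+o(1)}=o(t)$ if $\mu_i<\mu^*$. Since $\sum_{s\le t}X_s=\sum_k\mu_kn_k(t)+o(t)$, part *i* follows.

For *ii*, let $M_k=\sup_n|\sum_{j\le n}(Y_{kj}-\mu_k)/j|$. The maximal form of Hoeffding's inequality (16) gives $\mathbf P\{M_k>x\}\le2\exp(-2x^2/\sum_jj^{-2})$, so $M_k$ has all exponential moments. From inequality **5** and $H_{n-1}\ge\log n$,

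$$(1-\mu_i)\log n_i(t)\le(1-\mu^*)(1+\log t)+M_i+M_a.$$

Divide by $1-\mu_i$, exponentiate, and take expectations.

Suppose that *iii* fails. Then there are $0<\alpha<\gamma<\theta_i$ with $\mathbf En_i(T)\le T^\alpha$ for all large $T$. Put $2\delta=1-\mu^*-\gamma(1-\mu_i)>0$. Let $C$ be any cylinder that prescribes values in $\{0,1\}$ for the first $k$ entries of every row, and note that $\mathbf P(C)>0$.

Draw $Y$ conditionally on $C$. For large $T$ set $m=\lfloor T^\gamma\rfloor\ge k$, and obtain $Y'\in C$ from $Y$ by replacing $Y_{ij}$ with $1$ for all $j>m$. The runs on $Y$ and $Y'$ agree through time $T$ unless $n_i(T)>m$ on $Y$. This exception has conditional probability at most $T^{\alpha-\gamma}/\mathbf P(C)=o(1)$.

On $Y$, at most $Nk$ samples are prescribed by $C$, and every other sample has conditional mean at most $\mu^*$ given the past. Consequently, on $Y'$,

$$\mathbf E\sum_{t\le T}\frac{1-X_t}t\ge(1-\mu^*-o(1))H_T-Nk,\qquad \mathbf E\sum_{j\le T}\frac{1-Y'_{ij}}j\le k+(1-\mu_i)H_m.$$

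The mean of $r_i(T)$ over $Y'$ and the seed is therefore at least $(2\delta-o(1))\log T$. So for some $T>k$, some fixed binary array in $C$ has $\mathbf E\,r_i(T)\ge\delta\log T$.

This inequality involves only the first $T$ entries of each row, and so it holds throughout a smaller cylinder. Repeating the argument produces nested cylinders. Their common array has $\mathbf E\,r_i(T)\ge\delta\log T$ for infinitely many $T$, contrary to $\pi\in\mathcal U$. □

Thus success on all arrays costs polynomial regret on independent Bernoulli populations. The least possible exponent is $\max\{\theta_i:\mu_i<\mu^*\}$, and $\pi^0$ attains it for all values of the means at once.

**General Weights.** Let $w_1\ge w_2\ge\cdots\ge0$ have sum $W\in(0,\infty)$. This is a discount sequence in the sense of Berry and Fristedt (17); a finite horizon $T$ is the case $w_t=0$ for $t>T$. Define the minimax regret

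$$\rho_N=\inf_\pi\,\sup_Y\,\max_i\,r_i(\infty,w)$$

over deterministic policies. Define $\bar\rho_N$ in the same way over randomized policies, with $\mathbf E\,r_i$ in place of $r_i$. Extend the weights to $x>0$ by $w(x)=w_{\lceil x\rceil}$, and put

$$d(c)=\int_0^\infty|w(x)-c\,w(cx)|\,dx,\qquad \omega_N=\sup_{1\le c\le N}d(c),\qquad \kappa_N=\sup_{n\ge1}\sum_{n\le t<Nn}w_t.$$

The number $d(c)$ measures the effect on the weights of changing the unit of time by the factor $c$. The triangle inequality gives $d(cc')\le d(c)+d(c')$. Below, $\|\cdot\|$ is the norm of $L^1(\mathbb R)$.

LEMMA 3. $\omega_N\le9\rho_N$.

*Proof:* Let $m(y)=\#\{t:w_t>y\}$, with $m(\infty)=0$. Fix a deterministic policy and a probability vector $q$ on the populations, and construct an array as the policy runs. If at time $t$ the policy takes its $j$th sample from $i$, put $a_t=q_iw_j$, and let the outcome be $0$ if $w_t>a_t$ and $1$ otherwise. Set all entries that are never sampled equal to $1$. Then

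$$\sum_iq_ir_i(\infty,w)=\sum_t(w_t-a_t)^+=\int_0^\infty\#\{t:a_t\le y<w_t\}\,dy.$$

No entry is sampled twice, so $\#\{t:a_t>y\}\le\sum_im(y/q_i)$. The last integrand is therefore at least the positive part of $m(y)-\sum_im(y/q_i)$. This difference has integral $W-\sum_iq_iW=0$. In terms of $g(u)=e^um(e^u)$ we conclude that

$$\Big\|g-\sum_{i:\,q_i>0}q_i\,g(\cdot-\log q_i)\Big\|\le2\rho_N. \qquad [6]$$

Computing the area between the graphs of $w(x)$ and $cw(cx)$ by horizontal slices gives

$$d(c)=\int_0^\infty|m(y)-m(y/c)/c|\,dy=\|g-g(\cdot+\log c)\|.$$

With $q$ uniform on $k$ populations, inequality **6** thus gives $d(k)\le2\rho_N$ for all integers $1\le k\le N$.

Next take $q=(p,1-p,0,\ldots,0)$ and average over $p$ uniform on $(0,1)$. We obtain $\|g-\tilde g\|\le2\rho_N$, where

$$\tilde g(u)=2\int_0^1p\,g(u-\log p)\,dp=2e^{2u}\int_u^\infty e^{-2z}g(z)\,dz.$$

Since $\tilde g'=2(\tilde g-g)$ almost everywhere, $\|\tilde g'\|\le4\rho_N$. For $1\le c\le2$ it follows that

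$$d(c)\le2\|g-\tilde g\|+\|\tilde g'\|\log2\le7\rho_N.$$

Every $c\in[1,N]$ is the product of $\lfloor c\rfloor$ and a number in $[1,2]$, so $d(c)\le9\rho_N$. □

LEMMA 4. $\rho_N\le23\,\omega_N$.

*Proof:* We smooth the weights on the logarithmic scale and apply *Lemma 1*. Write $\omega=\omega_N$ and $\lambda(u)=e^uw(e^u)$. Then

$$\|\lambda-\lambda(\cdot+h)\|=d(e^{|h|})\le(1+|h|/\log N)\,\omega.$$

Let $\varepsilon=1/(3\log N)<1/2$, $\phi(h)=(\varepsilon/2)e^{-\varepsilon|h|}$, and $\tilde\lambda=\lambda*\phi>0$. Since $\int|h|\phi(h)\,dh=3\log N$, $|\phi'|=\varepsilon\phi$, and $\int\phi'=0$, we have

$$\|\lambda-\tilde\lambda\|\le4\omega,\qquad\|\tilde\lambda'\|\le4\varepsilon\omega,\qquad|\tilde\lambda'|\le\varepsilon\tilde\lambda. \qquad [7]$$

Put $b_t=\tilde\lambda(\log t)$ and $v_t=b_t/t$. Because $\tilde\lambda$ vanishes at $-\infty$, relations **7** imply

$$B:=b_1+\sum_{s\ge1}|b_{s+1}-b_s|\le4\varepsilon\omega,\qquad \frac{v_t}{v_n}\le\Big(\frac nt\Big)^{1-\varepsilon}\quad(n\le t).$$

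We first compare $v$ with $w$. The function $\tilde w(x)=\tilde\lambda(\log x)/x$ is decreasing, so

$$\int_0^\infty|\tilde w(x)-v_{\lceil x\rceil}|\,dx\le\int_0^1\tilde w(x)\,dx\le w_1+4\omega.$$

Also $w_1\le d(2)\le\omega$, because $2w(2x)-w(x)$ has integral zero and equals $w_1$ on $(0,1/2]$. Together with the first of relations **7**, this gives

$$\sum_t|w_t-v_t|\le9\omega. \qquad [8]$$

Now run $\pi^v$ and abbreviate $n_i(t)$ to $n_i$. From $1-1/x\le x-1$ and $\sum_in_i=t$,

$$\begin{aligned}
v_t-\frac1{Z_t}&\le v_t(v_tZ_t-1)=\frac1t\sum_{i:\,n_i\ge1}\frac{v_t}{v_{n_i}}\,(b_t-b_{n_i})\\
&\le\frac1t\sum_{s<t}|b_{s+1}-b_s|\sum_{i:\,n_i\le s}\Big(\frac{n_i}t\Big)^{1-\varepsilon}.
\end{aligned}$$

By concavity, the inner sum is at most $N^\varepsilon\min(1,Ns/t)^{1-\varepsilon}$. *Lemma 1* therefore applies with

$$e_t=N^\varepsilon\sum_{s\ge1}|b_{s+1}-b_s|\,k_s(t),\qquad k_s(t)=\frac{\min(1,Ns/t)^{1-\varepsilon}}{\max(s,t)}.$$

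Each $k_s$ is nonincreasing, and

$$\sum_tk_s(t)\le\int_0^\infty k_s(x)\,dx=1+\log N+\frac1{1-\varepsilon}\le3+\log N.$$

Since $v_t\le B/t$ and $N^\varepsilon=e^{1/3}$, we obtain

$$r_i(\infty,v)\le B\,[1+\log N+e^{1/3}(3+\log N)]\le10B\log N\le14\omega.$$

By inequality **8**, $r_i(\infty,w)$ exceeds $r_i(\infty,v)$ by at most $9\omega$. □

THEOREM 3. *For every $N\ge2$ and every such sequence of weights,*

(i) $\omega_N/9\le\rho_N\le23\,\omega_N$;

(ii) $\kappa_N/4\le\bar\rho_N\le5(\log N)^{1/2}(\kappa_NW^2)^{1/3}$.

*Proof:* Part *i* combines *Lemmata 3* and *4*.

For the lower bound in *ii*, let $k=\lfloor N/2\rfloor+1$. The $k$th smallest of $\tau_1(n),\ldots,\tau_N(n)$ is at least $kn$, so at least half of them are at least $kn$. Averaging *Lemma 2* over $i$ gives $\bar\rho_N\ge\kappa_k/2$. Since $k^2\ge N$, we have $\kappa_N\le2\kappa_k$.

For the upper bound we group the observations into blocks, a standard device (13). Let $h=(\kappa_N^2W)^{1/3}$, so that $w_1\le\kappa_N\le h\le W$. Starting from time $1$, end each block as soon as its weight exceeds $h$; the last block is infinite. There are $K\le2W/h$ blocks, each of weight at most $2h$. A block that starts at time $s$ contains all times in $[s,Ns)$.

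At the start of such a block, bring every sample size up to $s-1$. This is finished before time $Ns$ and adds at most $\kappa_N$ to the loss $\sum_tw_t(1-X_t)$. It reveals, for each population $i$ and each earlier block, the block loss $\sum_{t\in\text{block}}w_t(1-Y_{it})$.

Then choose a population by exponential weights on these block losses, and sample it for the rest of the block. Its $j$th outcome, $j\ge s$, is received at a time $t\ge j$ within the block. Since $w_t\le w_j$, the loss incurred is at most the block loss of that population.

Over $K$ rounds with fixed losses in $[0,1]$, exponential weights has expected regret at most $((K/2)\log N)^{1/2}$ (ref. 18, Theorem 2.2). Hence

$$\bar\rho_N\le\frac{2W\kappa_N}h+2(hW\log N)^{1/2}=2\big(1+(\log N)^{1/2}\big)(\kappa_NW^2)^{1/3},$$

which implies the stated bound. □

By *i*, a deterministic policy can have regret small compared with $W$ exactly when the weights are nearly unaffected by a change in the unit of time. The only functions that are entirely unaffected are the multiples of $1/x$.

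For $w_t=t^{-\beta}\mathbf 1\{t\le T\}$ with $0\le\beta\le1$, the limit is explicit:

$$\lim_{T\to\infty}\rho_N/W=1-N^{\beta-1}.$$

The upper bound is *Lemma 1* with $v_t=t^{-\beta}$, since then $Z_t\le N^{1-\beta}t^\beta$. The lower bound is *Lemma 2* with $n=\lfloor T/N\rfloor+1$, since some $i$ has $\tau_i(n)>T$.

The bounds in *ii* do not in general have the same order, and we leave the order of $\bar\rho_N$ open. They do decide when the regret is negligible. Fix $N$, and truncate at $T$ a nonincreasing sequence of weights with partial sums $W(T)\to\infty$. Then $\bar\rho_N=o(W(T))$ if and only if $\kappa_N=o(W(T))$, that is, if and only if $W(2T)/W(T)\to1$.

*Remark 1:* There may be infinitely many populations. Let $c_1=0$, $c_i\ge0$, and $\sum_ie^{-c_i}<\infty$, and use the indices $c_i+u_i(n)$, with $u_i$ as in Eq. **2**. Then Eq. **4** still holds, with $Z_t=t$ and $\Lambda_0=0$.

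If $s_k$ is the time of the first sample from $k$, then $D_t\le\#\{k:s_k\le t\}$, and so $r_i(T)\le c_i+\sum_k1/s_k$. Comparison with the index of population $1$ at time $s_k$ gives $c_k\le H_{s_k-1}<\log2s_k$. Thus

$$r_i(T)\le c_i+2\sum_ke^{-c_k}.$$

For example, one policy has $r_i(T)\le2\log i+4$ for all arrays, $i$, and $T$. The proof of part *iii* of *Theorem 1* shows that the convergence of $\sum_ie^{-c_i}$ is necessary for a bound of the form $c_i+O(1)$.

*Remark 2:* The guarantee need not depend on gains made at early times. Fix $0<\varepsilon<1$, and modify $\pi^0$ by recording the outcome at time $t$ as $1$ whenever $n_{\pi_t}(t)\le\varepsilon t$. Then for every array, every $i$, and every interval $[s,T]$,

$$\sum_{t=s}^T\frac{Y_{it}-X_t}t\le H_{N-1}+2+\log\frac1\varepsilon+N\varepsilon\Big(1+\log\frac Ts\Big).$$

To see this, apply relations **3** and **4** to the recorded outcomes. The recorded loss on $[s,T]$, with weights $1/t$, is at most $H_{N-1}+\Lambda_T-\Lambda_{s-1}$. Every index is within $1$ of the smallest, and during $[s,T]$ only entries with $j>\varepsilon s$ can raise the index of $i$. Hence

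$$\Lambda_T-\Lambda_{s-1}\le1+\sum_{\varepsilon s<j\le T}\frac{1-Y_{ij}}j\le2+\log\frac1\varepsilon+\sum_{j=s}^T\frac{1-Y_{ij}}j.$$

Finally, at most $N\varepsilon t$ outcomes are altered by time $t$. By summation by parts, their total weight in $[s,T]$ is at most $N\varepsilon(1+\log(T/s))$.

*Remark 3:* The policy $\pi^0$ also tolerates unbounded noise. Let $Y_{ij}=m_{ij}+\xi_{ij}$, where the $m_{ij}\in[0,1]$ are arbitrary and each row of $\xi$ is a martingale difference sequence with $\mathbf E\xi_{ij}^2\le\sigma^2$. This includes the normal populations of ref. 1 with means in $[0,1]$. Then, uniformly in $T$,

$$\mathbf E\max_ir_i(T)\le H_{N-1}+O(N^2\sigma).$$

Indeed, Eq. **4** holds for all real outcomes and gives

$$\sum_{t\le T}\frac{1-X_t}t=\Lambda_T+\sum_{t<T}\frac{D_t}{t(t+1)}+\frac{D_T}T.$$

Let $\delta_a(n)$ be the oscillation of $\sum_{j\le k}\xi_{aj}/j$ over $k\ge n$. Doob's inequality gives $\mathbf E\delta_a(n)\le6\sigma(n+1)^{-1/2}$. After $n$ samples the index of $a$ cannot fall by more than $\delta_a(n)$. In particular, $\Lambda_T\le u_i(T)+\delta_i(0)$ for every $i$.

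Let $a=\pi_{t+1}$, let $i\ne a$ have been sampled by time $t$, and let $n$ be the sample size of $a$ when $i$ was last sampled. The term of $i$ in $D_t$ is at most

$$1+\max_{j\le t}|\xi_{ij}|+n_i(t)\,\delta_a(n).$$

The first summands contribute at most $H_{N-1}$ in all, as before. The second have means at most $\sigma t^{1/2}$ and contribute $O(N\sigma)$. The third contribute at most $\max_a\delta_a(0)$ to $D_T/T$.

For their remaining contribution, fix $i$, $a$, and $k\ge0$, and sum $n_i(t)/(t(t+1))$ over the times with $\pi_{t+1}=a$ and $2^k\le n+1<2^{k+1}$. At most $2^k$ of these times have $n_a(t)+1<2^{k+1}$, and each adds at most $2^{-k}$. At all the others $n_i(t)$ has one and the same value $\nu\le t$, so together they add at most $\sum_{t\ge\nu}\nu/(t(t+1))=1$. The contribution is therefore at most $2N\sum_a\sum_k\delta_a(2^k-1)$, whose mean is $O(N^2\sigma)$.

1. Katehakis, M. N. & Robbins, H. (1995) *Proc. Natl. Acad. Sci. USA* **92,** 8584–8585.
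2. Lai, T. L. & Robbins, H. (1985) *Adv. Appl. Math.* **6,** 4–22.
3. Kelly, F. P. (1981) *Ann. Statist.* **9,** 987–1001.
4. Robbins, H. (1952) *Bull. Am. Math. Soc.* **58,** 527–535.
5. Abbasi-Yadkori, Y., Pacchiano, A. & Phan, M. (2020) *Regret Balancing for Bandit and RL Model Selection*, arXiv:2006.05491.
6. Levin, L. A. (1973) *Probl. Inf. Transm.* **9,** 265–266.
7. Anantharam, V., Varaiya, P. & Walrand, J. (1987) *IEEE Trans. Autom. Control* **32,** 977–982.
8. Tekin, C. & Liu, M. (2012) *IEEE Trans. Inf. Theory* **58,** 5588–5611.
9. Heidari, H., Kearns, M. & Roth, A. (2016) "Tight policy regret bounds for improving and decaying bandits," in *Proc. Int. Joint Conf. Artif. Intell.*
10. Metelli, A. M., Trovò, F., Pirola, M. & Restelli, M. (2022) "Stochastic rising bandits," in *Proc. Int. Conf. Mach. Learn.*
11. Seznec, J., Ménard, P., Lazaric, A. & Valko, M. (2020) "A single algorithm for both restless and rested rotting bandits," in *Proc. Int. Conf. Artif. Intell. Statist.*
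12. Cortes, C., DeSalvo, G., Kuznetsov, V., Mohri, M. & Yang, S. (2017) *Discrepancy-Based Algorithms for Non-Stationary Rested Bandits*, arXiv:1710.10657.
13. Arora, R., Dekel, O. & Tewari, A. (2012) "Online bandit learning against an adaptive adversary: from regret to policy regret," in *Proc. Int. Conf. Mach. Learn.*
14. Auer, P., Cesa-Bianchi, N., Freund, Y. & Schapire, R. E. (2002) *SIAM J. Comput.* **32,** 48–77.
15. Gore, A. & Kalyanakrishnan, S. (2026) *Local Indices Are Not Enough: Synchrony and Global Information in Bandit Algorithms*, arXiv:2611.33056.
16. Hoeffding, W. (1963) *J. Am. Stat. Assoc.* **58,** 13–30.
17. Berry, D. A. & Fristedt, B. (1985) *Bandit Problems* (Chapman & Hall, London).
18. Cesa-Bianchi, N. & Lugosi, G. (2006) *Prediction, Learning, and Games* (Cambridge Univ. Press, Cambridge).
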